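# From Cause-Effect Pairs to Graphs: One Correct Answer per Edge Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

A cause-effect method orients a pair of variables, and it answers even when confounding makes the answer meaningless. We ask which of its answers must be correct for it to determine a whole causal graph. We show that one answer per edge suffices: the answer for a node and one parent, conditioned on the other parents. All other answers may be adversarial, and the learner is not told which are which. We give a polynomial-time algorithm that learns every faithful DAG from independence tests and one call per edge, and we show that this number of calls is optimal. A second algorithm, given the Markov equivalence class, keeps errors from cascading. If the method fails at $k$ nodes, all misoriented edges lie in $2k$ cliques, and $2k$ is best possible. In contrast, correctness under back-door adjustment suffices exactly when the undirected part of the essential graph is a block graph. Finally, we prove that entropic causal inference meets our requirement.

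## 1. Introduction

Predicting the effect of an intervention requires knowing the direction of causal relationships. Conditional independence (CI) tests determine a causal graph only up to Markov equivalence. Orienting the remaining edges takes further assumptions, and these are usually developed first for two variables. It is therefore useful to know when a two-variable method can be applied to a larger graph as a black box.

*Entropic causal inference* (Kocaoglu et al., 2017; Compton et al., 2020) is one such method. It selects the direction that needs less exogenous randomness. It gives no warning when a pair is confounded, and we cannot tell which pairs are confounded without knowing the graph.

Compton et al. (2022) address this by modeling the method as an *oracle* that is correct on certain queries and arbitrary on the rest. They first consider an oracle that orients unconfounded edges. They observe that it learns trees and complete graphs, and they set it aside because of a four-node counterexample. They then build their algorithm on a *source-pathwise* oracle, which must orient a source against every descendant, however distant.

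We return to the oracle that was set aside and ask: *how little must a pairwise oracle get right to determine the graph, and how far does the damage spread when it fails?* Our contributions are the following.

1. We characterize the graphs that can be learned when confounding is removed by back-door adjustment. One condition explains trees, complete graphs and the counterexample (Theorem 4.2).
2. We show that the obstruction disappears once mediators may be conditioned on. One correct answer per edge then determines every DAG in polynomial time (Theorem 5.2).
3. We give a matching algorithm that confines the effect of $k$ faulty nodes to $2k$ cliques, which is optimal. Under the source-pathwise guarantee alone, one wrong answer can force every edge to be reversed (Theorems 5.3 and 5.4).
4. We determine, for every DAG, the exact number of calls needed to verify it (Theorem 5.5).
5. We show that the entropic test meets our requirement in the model of Compton et al. (2022). This gives a guarantee even when some mechanisms are not random (Section 6).

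## 2. Related Work

The closest identifiability result is that of Peters et al. (2011; see also 2014). They lift bivariate identifiability to graphs by finding a pair and a conditioning set on which two candidate models disagree, and we use the same strategy. They require bivariate identifiability for *every* conditioning set between the other parents and the non-descendants of the effect, and they do not need faithfulness. We use the equivalence class and need only the smallest of these sets.

The algorithms of Peters et al. (2011, 2014) and Huang and Zhou (2025) rely on testing whether an additive noise model fits. Such a test indicates when an orientation can be trusted, and our oracles give no such signal. Our first algorithm borrows recursive elimination in order of Markov boundary size from Mokhtarian et al. (2021). Harviainen et al. (2026) study errors in the CI oracle, whereas we study errors in the pairwise oracle. Choo et al. (2022) characterize the interventions needed to verify a DAG through its covered edges, and Theorem 5.5 is an observational counterpart.

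Our main tool is the standard imset (Studený, 2005). Its links to acyclicity (Studený and Haws, 2013) and to v-structures (Hemmecke et al., 2012) are known, and we reprove what we need in Lemma A.1. Section 6 adapts the plateau and balls-and-bins arguments of Compton et al. (2020, 2022).

## 3. Background and Notation

**Causal Graphs and Learning:** We consider a structural causal model $X_v=f_v(X_{\mathrm{Pa}(v)},E_v)$ with independent noises and no hidden confounders. Its DAG $G=(V,\mathcal E)$ has $p$ nodes and maximum in-degree $d$. The *family* of $v$ is $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$. A set is *ancestral* if it contains the parents of its members.

An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Fa}(u)$. A *covered path* is a directed path of covered edges. Distinct nodes have distinct families, so at most one covered edge enters each node.

The *class* of $G$ is its Markov equivalence class. We use the following standard facts.

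- Two DAGs are equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990). Equivalent DAGs are connected by a sequence of covered edge reversals (Chickering, 1995).
- The undirected edges of the essential graph form induced chordal subgraphs, called *chain components*. All nodes of a component have the same parents outside it. The class is obtained by orienting each component independently, without cycles or v-structures (Andersson et al., 1997).

An *undirected clique* is a clique within a chain component, and $\omega$ is the largest size of one. If $v$ lies in the component $K$, then $\mathrm{Fa}(v)\cap K$ is an undirected clique.

**Pairwise Oracles:** A *query* $(u,v\mid S)$ consists of an unordered pair of nodes and a set $S$ of other nodes. An *oracle* assigns one of the two orientations to every query. A learner sees only exact CI answers and oracle answers. It must succeed for every oracle that satisfies the stated guarantee.

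The *source-pathwise* guarantee, in the conditional form used by Compton et al. (2022), requires the answer $u\to v$ whenever $S$ is ancestral, $\mathrm{Pa}(u)\subseteq S$, and $v$ is a descendant of $u$.

## 4. Characterizing the Limits of Back-Door Adjustment

A *back-door path* from $u$ to $v$ is a path whose first edge points into $u$. There are two natural meanings of "unconfounded given $S$."

**Definition 4.1 (Back-door and unconfounded oracles).** Consider the queries $(u,v\mid S)$ in which $u\to v$ is an edge and $S$ blocks every back-door path from $u$ to $v$. A *back-door oracle* answers such a query correctly if $S$ contains no descendant of $u$. An *unconfounded oracle* answers it correctly if $S$ contains no descendant of $v$.

The first condition is the back-door criterion of Pearl (2009). The second also allows conditioning on mediators. A chordal graph is a *block graph* if any two maximal cliques share at most one node.

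**Theorem 4.2.** *Given a class, a back-door oracle suffices to identify each of its DAGs if and only if every chain component is a block graph. In that case one call per undirected edge suffices.*

**Proof overview for Theorem 4.2.** In a block graph, each maximal clique can be sorted from its source downward. Otherwise, take two maximal cliques with the largest possible overlap $T$. Influence can flow through $T$ in either direction. Adjusting for one direction always conditions on a descendant of the cause in the other direction, so no query separates the two. The full proof is in Appendix B.

Trees and complete graphs are block graphs. The smallest chordal graph that is not a block graph is the diamond, with cliques $\{1,2,3\}$ and $\{2,3,4\}$. The counterexample of Compton et al. (2022, Appendix C) orients it in the orders $1,2,3,4$ and $4,2,3,1$, and shows that unconditioned queries cannot separate these. However, an unconfounded oracle must answer $(1,3\mid\{2\})$ differently for the two graphs. We now show that such a query always exists.

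## 5. Learning Graphs via Mechanism Oracles

**Definition 5.1 (Mechanism oracle).** The *mechanism query* of an edge $u\to v$ is $(u,v\mid \mathrm{Pa}(v)\setminus\{u\})$. A node $v$ is *faulty* if the oracle errs on the mechanism query of some edge into $v$. A *mechanism oracle* is an oracle with no faulty nodes.

A mechanism query presents one structural equation with all but one observed input held fixed. The guarantee covers only $|\mathcal E|$ of the $\binom p2 2^{p-2}$ queries.

Every unconfounded oracle is a mechanism oracle. Indeed, a back-door path either reaches $v$ through another parent or contains a collider that descends from $v$, and $\mathrm{Pa}(v)\setminus\{u\}$ blocks it in both cases.

Both of our algorithms use a *knockout* on a nonempty set $F$. We go through $F$ in a fixed order. At each step we query the current champion against the next node, conditioned on the rest of $F$, and keep the node declared to be the effect. This takes $|F|-1$ calls and returns a node $\mathrm{win}(F)$. A non-faulty node wins every match within its own family, so

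$$\mathrm{win}(\mathrm{Fa}(v))=v\quad\text{whenever } v \text{ is not faulty.}\tag{1}$$

### 5.1 Peeling Algorithm for Learning Graphs

Call $F$ *tight* if every two of its nodes are dependent given the rest of $F$.

> **Algorithm 1: Peeling sinks**
>
> 1. Set $R\gets V$. For each $v$, let $M(v)$ consist of $v$ and all $x$ that are dependent on $v$ given $R\setminus\{x,v\}$.
> 2. Scan $R$ in nondecreasing order of $|M(v)|$. Select the first $v$ such that $M(v)$ is tight and $\mathrm{win}(M(v))=v$. Run knockouts only on tight sets, and store all results.
> 3. Output $\mathrm{Pa}(v)=M(v)\setminus\{v\}$. Delete $v$ from $R$ and from every $M(x)$.
> 4. Update $M$ by retesting each pair in $\mathrm{Pa}(v)$ given the rest of $R$. If $R\ne\emptyset$, return to step 2.

**Theorem 5.2.** *If the distribution is faithful to $G$, Algorithm 1 learns $G$ with at most $|\mathcal E|$ calls to a mechanism oracle and $O(p^2+pd^3)$ CI tests.*

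**Proof overview for Theorem 5.2.** If $M(v)$ is tight, it is the family of $v$ or of the last child of $v$. Every knockout is therefore run on a true family, where (1) applies. See Appendix C.

### 5.2 Matching Algorithm for Containing Errors

Sequential algorithms use earlier orientations to choose later queries, so one mistake can invalidate everything after it. We avoid this by choosing all orientations together.

Let $\delta_F$ be the unit vector indexed by $F\subseteq V$, and define

$$\mu_G=\sum_{v\in V}\big(\delta_{\mathrm{Fa}(v)}-\delta_{\mathrm{Pa}(v)}\big).$$

Up to sign and a fixed shift, this is the standard imset, and it depends only on the class. After cancellation, call the sets with positive coefficients *tops* and those with negative coefficients *bottoms*, counted with multiplicity. For the diamond, the tops are $\{1,2,3\}$ and $\{2,3,4\}$, and the bottoms are $\emptyset$ and $\{2,3\}$.

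> **Algorithm 2: Matching tops to bottoms**
>
> 1. Compute the tops and bottoms from any DAG in the class.
> 2. For each top $T$, compute its *ladder* $T_0=T$, $T_{j+1}=T_j\setminus\{\mathrm{win}(T_j)\}$, down to $\emptyset$.
> 3. Allow a top $T$ to be paired with a bottom $B$ if $B\subset T$. The pair costs $0$ if $B$ is on the ladder of $T$, and $1$ otherwise. Find a perfect matching of minimum cost.
> 4. For each matched pair, list $T\setminus B$ in reverse order of removal from the ladder. Give each listed node as parents the set $B$ and its predecessors in the list.

**Theorem 5.3.** *Given the class of $G$ and any oracle, Algorithm 2 runs in polynomial time, makes at most $p\binom{d+1}{2}$ calls, and returns a DAG in the class. If at most $k$ nodes are faulty, there are at most $2k$ undirected cliques that together contain every misoriented edge. In particular, at most $k\,\omega(\omega-1)$ edges are misoriented.*

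The algorithm is not given $k$, and the error bound does not depend on $p$.

**Proof overview for Theorem 5.3.** Every perfect matching gives a DAG in the class, and the true DAG comes from one of cost at most $k$. Let $D$ be the output. The identity $\mu_G=\mu_D$ forces each misoriented edge into a set that is the family of one node in $G$ and of a different node in $D$. At most one of these nodes wins the knockout. We charge the edge to a faulty node or to a pair of cost one. See Appendix D.

**Theorem 5.4.** *The following limits hold.*

1. *For every $k$ there are a class and an oracle with this property. For each $D$ in the class, some $G$ in the class has $k$ faulty nodes, and the edges on which $D$ and $G$ differ cannot be covered by fewer than $2k$ cliques.*
2. *For every $k$ and $\omega\ge2$, any learner that is correct for all mechanism oracles can be made to misorient $k\binom\omega2$ edges by $k$ violations of the guarantee.*
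3. *Any learner that is correct for all source-pathwise oracles can be made to reverse every edge of a $p$-node path by one violation of the guarantee.*

### 5.3 Counting Oracle Calls

Let $\kappa(G)$ be the number of covered paths in $G$ with at least one edge.

**Theorem 5.5.** *For every DAG $G$, the correct answers to some $\kappa(G)$ mechanism queries rule out every other DAG in its class. Conversely, consider any deterministic learner that is given the class and is correct for all oracles that are both unconfounded and source-pathwise. It makes at least $\kappa(G)$ calls when the oracle answers according to a topological order of $G$.*

**Proof overview for Theorem 5.5.** We query the two ends of each covered path. For the lower bound, reversing the order along a covered path gives an equivalent DAG, and no query rules out two of these DAGs. See Appendix E.

If $G$ is the transitive closure of a forest directed away from its roots, then $\kappa(G)=|\mathcal E|$. Such graphs exist with any number of edges up to $\binom p2$: take a complete DAG, possibly one more node whose parents are an initial segment of it, and isolated nodes. The oracle bound in Theorem 5.2 is therefore exactly optimal for every $p$ and $|\mathcal E|$. The $O(p^2)$ oracle calls of Compton et al. (2022) are also optimal in the worst case.

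## 6. Realizing the Oracle via Entropic Causality

Let every variable have $n$ states, and take logarithms in base 2. A distribution has *$(\alpha,\beta)$-support* if at least $\alpha$ states have probability at least $\beta$.

Write $\mathrm{MEC}(X\mid Z)$ for the minimum entropy of a coupling of the laws of $X\mid Z=z$, over all $z$ of positive probability. The *MEC oracle* answers $u\to v$ if $\mathrm{MEC}(X_v\mid X_u,X_S)<\mathrm{MEC}(X_u\mid X_v,X_S)$, with ties broken by a fixed rule.

Fix a constant $c>0$. Call a mechanism *spread* if, for every value of the parents, the conditional law of its output has $(cn,\,c/(n\log n))$-support.

**Theorem 6.1.** *Suppose $p=O(1)$ and $H(E_i)=o(\log\log n)$ for all $i$. Fix a node $v$ and arbitrary spread mechanisms at its proper ancestors. If $f_v$ is a uniformly random function, then with probability $1-\exp(-n^{\Omega(1)})$, the node $v$ is not faulty for the MEC oracle.*

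**Proof overview for Theorem 6.1.** The difficulty is that conditioning on mediators may nearly reveal the cause. A counting argument finds a conditioning value for which it does not. We then analyze a single random function. See Appendix F.

**Corollary 6.2.** *Suppose $p=O(1)$, and each $E_i$ has entropy $o(\log\log n)$ and $(\Omega(n),\Omega(1/(n\log n)))$-support. Let $k$ mechanisms be fixed and spread, and let the others be independent uniformly random functions. Given the class, Algorithm 2 with the MEC oracle errs only within $2k$ undirected cliques, with probability $1-\exp(-n^{\Omega(1)})$.*

The case $k=0$ is the model of Compton et al. (2022). Our proof does not need to analyze compositions of random functions. The entropy margin grows with $n$, so one may use the greedy coupling, which is within an additive constant of optimal (Compton et al., 2023).

## 7. Conclusion

A pairwise method that orients each structural equation in isolation determines the whole graph, and its failures can be confined to a few cliques. The mechanism and source-pathwise guarantees are incomparable, since the first must withstand conditioning on mediators and the second must withstand long paths.

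Our results are theoretical, and they assume exact CI tests or a known class. Theorem 5.5 gives the cost of verifying a DAG, while the optimal cost of searching a given class remains open. It would also be useful to contain errors in the CI tests and in the pairwise oracle at the same time.

## References

- Andersson, S. A., Madigan, D., and Perlman, M. D. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 1997.
- Chickering, D. M. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
- Choo, D., Shiragur, K., and Bhattacharyya, A. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.
- Compton, S., Kocaoglu, M., Greenewald, K., and Katz, D. Entropic causal inference: Identifiability and finite sample results. *NeurIPS*, 2020.
- Compton, S., Greenewald, K., Katz, D., and Kocaoglu, M. Entropic causal inference: Graph identifiability. *ICML*, 2022. arXiv:2509.16463.
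- Compton, S., Katz, D., Qi, B., Greenewald, K., and Kocaoglu, M. Minimum-entropy coupling approximation guarantees beyond the majorization barrier. *AISTATS*, 2023.
- Dubhashi, D. and Ranjan, D. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 1998.
- Harviainen, J., Parviainen, P., and Sharma, V. S. Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563, 2026.
- Hemmecke, R., Lindner, S., and Studený, M. Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning*, 2012.
- Huang, S. and Zhou, Q. Nonlinear causal discovery through a sequential edge orientation approach. arXiv:2506.05590, 2025.
- Kocaoglu, M., Dimakis, A. G., Vishwanath, S., and Hassibi, B. Entropic causal inference. *AAAI*, 2017.
- Mokhtarian, E., Akbari, S., Ghassami, A., and Kiyavash, N. A recursive Markov boundary-based approach to causal structure learning. *KDD Workshop on Causal Discovery*, 2021.
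- Pearl, J. *Causality*, 2nd edition. Cambridge University Press, 2009.
- Peters, J., Mooij, J. M., Janzing, D., and Schölkopf, B. Identifiability of causal graphs using functional models. *UAI*, 2011.
- Peters, J., Mooij, J. M., Janzing, D., and Schölkopf, B. Causal discovery with continuous additive noise models. *JMLR*, 2014.
- Studený, M. *Probabilistic Conditional Independence Structures*. Springer, 2005.
- Studený, M. and Haws, D. On polyhedral approximations of polytopes for learning Bayesian networks. *Journal of Algebraic Statistics*, 2013.
- Tarjan, R. E. and Yannakakis, M. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 1984.
- Verma, T. and Pearl, J. Equivalence and synthesis of causal models. *UAI*, 1990.

## A. Preliminary Lemmas

**Lemma A.1 (Invariance).** *Let $G$ be a DAG and $D$ any loopless directed graph on $V$. Then $\mu_D=\mu_G$ if and only if $D$ is a DAG equivalent to $G$.*

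*Proof.* The endpoints of a covered edge $u\to v$ together contribute $\delta_{\mathrm{Fa}(v)}-\delta_{\mathrm{Pa}(u)}$. Reversing the edge leaves this contribution unchanged, so equivalent DAGs have the same $\mu$.

Conversely, suppose $\mu_D=\mu_G$. For nonempty $U\subseteq V$,

$$\sum_{F:\,F\cap U\neq\emptyset}\mu_D(F)=\#\{v\in U:\mathrm{Pa}_D(v)\cap U=\emptyset\}.$$

This count is positive for $G$, and hence for $D$. Thus no $U$ is the node set of a directed cycle of $D$. Similarly,

$$\sum_{F\supseteq U}\mu_D(F)=\#\{v\in U:U\subseteq\mathrm{Fa}_D(v)\}.$$

For $|U|=2$ this detects adjacency. For three nodes spanning two edges, it detects a v-structure. So $D$ and $G$ are equivalent. ∎

To *reorder* a covered path $w_0\to\dots\to w_r$, permute its nodes and give each as parents the original set $\mathrm{Pa}(w_0)$ and its new predecessors. The contribution of these nodes to $\mu$ telescopes to the same value, so the result is an equivalent DAG. In particular, a covered path lies in one chain component.

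**Lemma A.2 (Shared family).** *Let $G$ and $D$ be equivalent, and let $U=\{x:\mathrm{Pa}_G(x)\ne\mathrm{Pa}_D(x)\}$. From every $y\in U$, a covered path of $G$, possibly of length zero, leads to a node $v$ such that $\mathrm{Fa}_G(v)=\mathrm{Fa}_D(u)$ for some $u\in U\setminus\{v\}$.*

*Proof.* Canceling the nodes outside $U$ in $\mu_G=\mu_D$ gives

$$\sum_{x\in U}\big(\delta_{\mathrm{Fa}_G(x)}+\delta_{\mathrm{Pa}_D(x)}\big)=\sum_{x\in U}\big(\delta_{\mathrm{Pa}_G(x)}+\delta_{\mathrm{Fa}_D(x)}\big).$$

For $w\in U$, the set $\mathrm{Fa}_G(w)$ occurs on the left, so it occurs on the right. If it equals $\mathrm{Fa}_D(u)$ with $u\in U$, then $u\ne w$ by the definition of $U$, and we stop. Otherwise it equals $\mathrm{Pa}_G(w')$ with $w'\in U$, and we follow the covered edge $w\to w'$. Started at $y$, this process stops because $G$ is acyclic. ∎

## B. Proof of Theorem 4.2

**Sorting the cliques of a block graph.** Let the component $K$ be a block graph with outside parents $P$. Let $q_1,\dots,q_r$ be a maximal clique of $K$, in its true order. We claim that $S_i=P\cup\{q_1,\dots,q_{i-1}\}$ satisfies the back-door criterion for $q_i\to q_j$ whenever $i<j$.

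For $i\ge2$, the clique $\mathrm{Fa}(q_i)\cap K$ contains $q_1$ and $q_i$, so it lies within $\{q_1,\dots,q_r\}$. Hence $S_i=\mathrm{Pa}(q_i)$, which satisfies the criterion.

For $i=1$, the set $P$ contains no descendant of $q_1$. Suppose some back-door path from $q_1$ to $q_j$ is open given $P$. Every node on an open path is an ancestor of an endpoint or of a conditioned node, where a node counts as its own ancestor. Each node on this path is therefore an ancestor of $q_1$ or lies in $Z=\{q_2,\dots,q_j\}$.

Let $z$ be the first node of the path in $Z$, and let $a$ precede it. Since $a$ is an ancestor of $q_1$, the edge between them is $a\to z$, and so $a\in P\cup\{q_1\}$. The first edge of the path points into $q_1$, so $a\ne q_1$. Thus $a$ is a conditioned non-collider, a contradiction.

Once $q_1,\dots,q_{i-1}$ are known, $q_i$ is declared the cause against every remaining node given $S_i$. Successive elimination finds it in $r-i$ calls. Summing over all maximal cliques gives one call per undirected edge.

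**Constructing two candidates.** Suppose $K$ is not a block graph. Choose distinct maximal cliques $C,C'$ whose intersection $T$ is as large as possible, so that $|T|\ge2$. Put $A=C\setminus T$ and $B=C'\setminus T$. Both are nonempty.

Maximum cardinality search repeatedly numbers a node with the most numbered neighbors, breaking ties arbitrarily. In a chordal graph, the earlier neighbors of each node then form a clique (Tarjan and Yannakakis, 1984).

By the choice of $T$, a node of $K\setminus C$ has at most $|T|$ neighbors in $C$. The search may therefore begin with $T$, then $A$, then $B$. Orienting $K$ by this search gives a DAG $G_0$ in the class, in which the sequences $(T,A)$ and $(T,B)$ are covered paths.

Obtain $G$ from $G_0$ by reordering $(T,A)$ as $(A,T)$. Obtain $G'$ from $G_0$ by reordering $(T,B)$ as $(B,T)$. Then $G$ has $A\to T\to B$, while $G'$ has $B\to T\to A$, and all other edges agree.

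**Showing that no query separates them.** Let $a\in A$ and $t\in T$, and suppose $S$ satisfies the back-door criterion for $a\to t$ in $G$. Every node of $C'$ descends from $a$ in $G$, so $S\cap C'=\emptyset$. Pick $b\in B$ and $t'\in T\setminus\{t\}$. In $G'$, the back-door path $t\leftarrow b\to t'\to a$ is open given $S$. So $G'$ places no constraint on this query.

The edges between $B$ and $T$ are symmetric. Hence a single oracle is a back-door oracle for both $G$ and $G'$. ∎

## C. Proof of Theorem 5.2

**Maintaining the invariant.** We show by induction that $R$ is ancestral and that

$$M(v)=\bigcup\{\mathrm{Fa}(z):z\in R,\ v\in\mathrm{Fa}(z)\}.$$

By faithfulness, two nodes of an ancestral set $R$ are dependent given the rest of $R$ exactly when they lie in a common family $\mathrm{Fa}(z)$ with $z\in R$. So the invariant holds initially. Deleting a sink $v$ removes only the family $\mathrm{Fa}(v)$, so steps 3 and 4 preserve it. It remains to show that exactly the sinks of $G[R]$ pass the test in step 2.

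**Recognizing sinks.** Fix a topological order. Let $z$ be the last node of $R$ whose family contains $v$. Then $\mathrm{Fa}(z)\subseteq M(v)$, and all other nodes of $M(v)$ precede $z$.

If some $x$ lies in $M(v)\setminus\mathrm{Fa}(z)$, the Markov property makes $x$ and $z$ independent given the rest of $M(v)$. Thus a tight $M(v)$ equals $\mathrm{Fa}(z)$, and its winner is $z$ by (1). If $v$ passes the test, then $z=v$, so $v$ is a sink and its parents are reported correctly.

Conversely, a sink $v$ has $M(v)=\mathrm{Fa}(v)$. Any two nodes of this set are adjacent or have the conditioned common child $v$. The set is therefore tight by faithfulness, and $v$ wins by (1).

**Counting calls.** Knockouts are run only on true families, and at most once on each. They use at most $\sum_v|\mathrm{Pa}(v)|=|\mathcal E|$ calls.

Each scan ends at a sink, so it examines only sets of size at most $d+1$. Since $M(v)$ only shrinks, at most $d+1$ different sets are examined for each $v$. Steps 1, 2 and 4 therefore use at most $\binom p2+p(d+1)\binom{d+1}2+p\binom d2$ CI tests. ∎

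## D. Proofs of Theorems 5.3 and 5.4

### D.1 Proof of Theorem 5.3

For a matched pair $B\subset T$, call $T\setminus B$ its *segment*.

**Lemma D.1 (Matchings describe the class).** *Take any perfect matching of tops to bottoms that they contain, and any order on each segment. Giving each node as parents its bottom and its predecessors defines a DAG in the class. Every DAG in the class arises in this way.*

*Proof.* For each node $x$, the definition of $\mu_G$ gives $\sum_{F\ni x}\mu_G(F)=1$. Grouped by matched pairs, this sum counts the segments containing $x$. So the segments partition $V$, and the construction defines a loopless directed graph $D$. The contribution of each segment to $\mu_D$ telescopes to $\delta_T-\delta_B$. Hence $\mu_D=\mu_G$, and Lemma A.1 applies.

Conversely, given a DAG in the class, view each node $v$ as a one-step walk from the set $\mathrm{Pa}(v)$ to the set $\mathrm{Fa}(v)$. While one walk ends where another begins, concatenate them. Sets grow strictly along walks, so at termination no set is both a start and an end. The ends are then the tops and the starts are the bottoms. The walks give the matching and the orders. ∎

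There are at most $p$ tops, and each is a family of $G$. This gives the bound on calls, and minimum-cost matching takes polynomial time. By Lemma D.1, the output $D$ is in the class.

**Bounding the cost.** Consider a matching that describes $G$. If a segment contains no faulty node, repeated use of (1) shows that the ladder descends from its top to its bottom. This matching therefore costs at most $k$, and so does the one chosen by the algorithm.

By step 4, every node $u$ in a chosen segment of cost zero satisfies

$$\mathrm{win}(\mathrm{Fa}_D(u))=u.\tag{2}$$

**Locating the errors.** Write $K(v)$ for the chain component of $v$. Consider the following undirected cliques, of which there are at most $2k$:

- $\mathrm{Fa}_G(v)\cap K(v)$, for each faulty node $v$;
- $\mathrm{Fa}_D(z)\cap K(z)$, for the last node $z$ of each chosen segment of cost one.

Let $x\to y$ be an edge of $G$ that is reversed in $D$. Lemma A.2 gives a covered path of $G$ from $y$ to some $v$, and a node $u\ne v$, such that

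$$\{x,y\}\subseteq\mathrm{Fa}_G(y)\subseteq\mathrm{Fa}_G(v)=\mathrm{Fa}_D(u)=:F.$$

The two DAGs disagree on the edges $xy$ and $uv$, and a covered path stays in one component. So $x,y,u,v$ all lie in the same component.

If $v$ is faulty, its listed clique contains $x$ and $y$. Otherwise $\mathrm{win}(F)=v\ne u$, and by (2) the segment of $u$ has cost one. This segment is a covered path of $D$. Its last node $z$ therefore lies in the same component and satisfies $F\subseteq\mathrm{Fa}_D(z)$. The listed clique of $z$ contains $x$ and $y$. ∎

### D.2 Proof of Theorem 5.4

**Part 1.** By taking disjoint copies, it suffices to treat $k=1$. Take the triangles $\{s,a_1,a_2\}$ and $\{s,b_1,b_2\}$, and the class with no v-structures. For $i=1,2$, let the oracle answer

$$a_1\to a_2\mid\emptyset,\qquad a_i\to s\mid\{a_{3-i}\},\qquad s\to a_i\mid\emptyset,$$

and likewise with $b$ in place of $a$.

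In any $D$ in the class, $s$ points to both $a$'s or to both $b$'s, since otherwise there is a v-structure. By symmetry, assume it points to both $b$'s. Let $G$ have the order $b_1,b_2,s,a_i,a_{3-i}$, with $i$ chosen so that $G$ and $D$ disagree on $a_1a_2$. Only $a_{3-i}$ is faulty for $G$. The two DAGs disagree on $sb_1$ and $a_1a_2$, and no clique contains both edges.

**Part 2.** Let $D$ be a complete DAG on $\omega$ nodes, and let $G$ be its reversal. Their only common family is the whole node set. Their only common mechanism query is therefore the one between the first and last nodes. So some mechanism oracle for $D$ violates the guarantee for $G$ exactly once, and on this oracle the learner must return $D$. Now take $k$ disjoint copies.

**Part 3.** Let $D$ be the path $1\to\dots\to p$, and let $G$ be its reversal. Their only common proper ancestral set is $\emptyset$. The only query constrained by both source-pathwise guarantees is therefore $(1,p\mid\emptyset)$. As in part 2, one violation forces the learner to return $D$ when the truth is $G$. ∎

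## E. Proof of Theorem 5.5

**Constructing the certificate.** If a covered path with at least one edge leads from $u$ to $v$, then $u\to v$ is an edge. Take the mechanism queries of these $\kappa(G)$ edges.

Let $D\ne G$ be in the class. Apply Lemma A.2 to the first node $y$ of $U$ in a topological order of $G$. The set $\mathrm{Fa}_G(v)$ consists of $\mathrm{Pa}_G(y)$ and the nodes of the covered path. Since $u\in U$, the choice of $y$ gives $u\notin\mathrm{Pa}_G(y)$. Hence $u$ lies on the path, and the mechanism query of $u\to v$ is in the certificate. In $D$ it is the mechanism query of $v\to u$, so its answer rules out $D$.

**Constructing the alternatives.** Let the oracle $O$ answer by a topological order of $G$. For a covered path $W=(w_0,\dots,w_r)$ with $r\ge1$, let $G_W$ be obtained by reordering $W$ in reverse. Let $Q_W$ be the set of queries on which $O$ violates the unconfounded or source-pathwise guarantee for $G_W$.

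Flipping $O$ on $Q_W$ gives a valid oracle for $G_W$. So the learner, run on $O$, must ask a query in $Q_W$. It suffices to show that these $\kappa(G)$ sets are disjoint.

**Recovering $W$ from a query.** Let $(x,y\mid S)\in Q_W$, where $O$ answers $x\to y$. Then $y$ is an ancestor of $x$ in $G_W$ but not in $G$.

This forces $y\in W$. Indeed, a directed path entering $W$ does so from $\mathrm{Pa}_G(w_0)$, whose members are parents of every node of $W$. Such a path can be shortened to avoid all reversed edges.

We claim that

- (i) $S$ contains every parent of $y$ in $G_W$;
- (ii) $S$ contains neither $w_0$ nor any child of $w_0$ in $G_W$.

For a source-pathwise query, (i) holds by definition, and (ii) holds because $S$ is ancestral and omits $y$. For an unconfounded query, $xy$ is a reversed edge, so $x\in W$. Every parent $z$ of $y$ in $G_W$ then gives a back-door path $y\leftarrow z\to x$, which proves (i). Moreover, $w_0$ equals $x$ or descends from $x$ in $G_W$, which proves (ii).

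Now consider the maximal covered path of $G$ ending at $y$. Its nodes before $w_0$ lie in $S$ by (i), and $w_0\notin S$ by (ii). So $w_0$ is its first node outside $S$.

Next consider the nodes other than $y$ that can be reached from $y$ by covered paths of $G$. Those in $W$ lie in $S$ by (i). The others are children of $w_0$, and they lie outside $S$ by (ii). Thus $y$ and $S$ determine $W$. ∎

## F. Proof of Theorem 6.1 and Corollary 6.2

Write $L=\log n$ and $h=\max_iH(E_i)=o(\log L)$, and assume $n$ is large. We use two elementary bounds. The most likely value of each noise has probability at least $2^{-h}=L^{-o(1)}$. For $\gamma>0$, the noise values of probability at most $n^{-\gamma}$ have total probability at most $h/(\gamma L)$.

Fix a parent $u$ of $v$. Let $S=\mathrm{Pa}(v)\setminus\{u\}$ and $t=|S|$.

**Finding a conditioning value.**

**Lemma F.1.** *With $a=c^{t+1}/2$, there is a value $s$ such that $X_u\mid X_S=s$ has $(an,\,1/(nL^{1.1}))$-support.*

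*Proof.* Generate the proper ancestors of $v$ in topological order. At each node of $S\cup\{u\}$, choose any of the at least $cn$ values with conditional probability at least $c/(nL)$. At every other node, use the most likely noise value.

This produces at least $(cn)^{t+1}$ distinct values $(x,s)$ of $(X_u,X_S)$, each with probability at least $L^{-o(1)}(nL)^{-(t+1)}$. Call $s$ *good* if it occurs in at least $an$ of these pairs. There are at least $an^t$ good values, since otherwise there would be fewer than $2an^{t+1}$ pairs. If $t=0$, we are done.

For $t\ge1$, call a noise value *rare* if its probability is below $n^{-1/(2p)}$. Let $\mathcal R$ be the event that at least $t$ proper ancestors of $v$ have rare noise. Then

$$P(\mathcal R)\le2^p(2ph/L)^t\le L^{-t+o(1)}.$$

Given the earlier nodes, a node with non-rare noise has at most $n^{1/(2p)}$ possible values, and any node has at most $n$. Outside $\mathcal R$, the vector $X_S$ therefore takes at most $2^pn^{t-1/2}$ values.

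So at least $an^t/2$ good values occur only on $\mathcal R$. One of them satisfies

$$P(X_S=s)\le \frac{2P(\mathcal R)}{an^t}\le L^{o(1)}(nL)^{-t}.$$

Given this value, at least $an$ states of $X_u$ have probability at least $L^{-o(1)}/(nL)$. ∎

**Finding a bin with large conditional entropy.** When balls are thrown independently into bins, the ball-in-bin indicators are negatively associated (Dubhashi and Ranjan, 1998). We use one consequence. Suppose some events depend on the contents of distinct bins, and they are all increasing or all decreasing. Then the probability of their intersection is at most the product of their probabilities.

**Lemma F.2.** *Let $X\sim q$ on $[n]$ have $(an,\,1/(nL^{1.1}))$-support, where $a>0$ is constant. Let $E$ be independent of $X$ with $H(E)\le h$, and let $Y=f(X,E)$ for a uniformly random function $f$ into $[n]$. With probability $1-\exp(-n^{\Omega(1)})$, some $y$ satisfies $H(X\mid Y=y)\ge(0.1-o(1))\log L$.*

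*Proof.* At least $an/2$ states have probability in $[1/(nL^{1.1}),\,2/(an)]$. This range is covered by $O(\log L)$ dyadic intervals. So for some $b$ in the range, there is a set $A$ of at least $n/L$ states with $q(x)\in[b,2b]$.

Regard each $(x,e)$ as a ball of mass $q(x)P(E=e)$, thrown into the bin $f(x,e)$. Let $e_1$ be the most likely noise value. The balls $(x,e_1)$ with $x\in A$ are *plateau* balls, and the others are *ordinary*. Set $\theta=bL^{0.8}$, so that $1/(n\theta)\le L^{0.3}$. A bin is *clean* if, for every $x$, the ordinary balls of $x$ put mass at most $\theta$ in it.

*Many bins are clean.* Fix a bin. At most $1/\theta$ ordinary balls have mass above $\theta$, and they all miss the bin with probability at least $e^{-2/(n\theta)}$.

Let $m_x$ be the total mass of the remaining ordinary balls of $x$. If $q(x)\le1/L$, then $m_x\le1/L$. Otherwise each such ball has $P(E=e)\le\theta L\le n^{-1/2}$, so $m_x\le2h/L$. In both cases $m_x/(n\theta)\le1/2$. By Markov's inequality and independence, the bin is clean with probability at least

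$$e^{-2/(n\theta)}\prod_x\Big(1-\frac{m_x}{n\theta}\Big)\ge e^{-4/(n\theta)}\ge e^{-4L^{0.3}}=n^{-o(1)}.$$

Form $\lfloor\sqrt n\rfloor$ disjoint groups of $\lfloor\sqrt n\rfloor$ bins. By negative association and a union bound, every group contains a clean bin, except with probability $\exp(-n^{1/2-o(1)})$.

*Some clean bin receives many plateau balls.* Now throw the plateau balls, and let $\ell=\lceil L^{0.9}\rceil$. A given bin receives at least $\ell$ of them with probability at least

$$\binom{|A|}{\ell}n^{-\ell}(1-1/n)^n\ge\tfrac14(L\ell)^{-\ell}=n^{-o(1)}.$$

By negative association, some clean bin $y$ does so, except with probability $\exp(-n^{1/2-o(1)})$.

This bin has mass at least $\ell b2^{-h}$, and each $x$ contributes at most $\theta+2b$. Hence $\max_xP(X=x\mid Y=y)\le L^{-0.1+o(1)}$, which gives the entropy bound. ∎

**Concluding the theorem.** The value $s$ from Lemma F.1 does not depend on $f_v$. Given $X_S=s$, we have $X_v=f_v(X_u,s,E_v)$, where $E_v$ is independent of $X_u$ and $f_v(\cdot,s,\cdot)$ is uniformly random.

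A coupling has at least the entropy of each of its marginals, and the true noise $E_v$ supplies a coupling in the causal direction. Lemma F.2 therefore gives

$$\mathrm{MEC}(X_u\mid X_v,X_S)\ge(0.1-o(1))\log\log n>H(E_v)\ge\mathrm{MEC}(X_v\mid X_u,X_S).$$

A union bound over the parents of $v$ proves Theorem 6.1. ∎

**Concluding the corollary.** Choose a constant $c'\in(0,1]$ such that every noise has $(c'n,\,c'/(nL))$-support. Fix a random mechanism and a value of its parents. Any $\lceil c'n\rceil$ of these noise states occupy at least $n(1-e^{-c'})\ge0.6c'n$ bins in expectation. By the bounded differences inequality, they occupy at least $c'n/2$ bins except with probability $e^{-\Omega(n)}$.

A union bound over the $n^{O(1)}$ parent values shows that all mechanisms are spread, after decreasing $c$ if necessary. Apply Theorem 6.1 to each random mechanism, conditionally on the mechanisms of its proper ancestors. With probability $1-\exp(-n^{\Omega(1)})$, only the $k$ nodes with fixed mechanisms can be faulty, and Theorem 5.3 applies. ∎
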